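# Time versus accuracy in the symmetric interval eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the entries of a symmetric matrix of order $n$ vary in given intervals. We show that the range of the $k$th eigenvalue can be computed with relative mid+rad error $\varepsilon$ in time $(n/\varepsilon)^{O(nm)}$ times a polynomial in the input size, where $m=\min\{k,n+1-k,\varepsilon^{-2}\}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a power of $\log n$, provided that $\varepsilon$ lies between an inverse polynomial and a small constant and $m$ has no abrupt jumps as $n$ grows. Under that hypothesis the middle eigenvalue thus needs time $2^{n^{2-o(1)}}$ already for errors of order $n^{-1/2}$. The union of all $n$ ranges turns out to be much easier. We extend Hertz's formula to this set, prove that membership in it is NP-complete, and compute it exactly in time $3^n$ times a polynomial.

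**Keywords:** Interval matrix, Eigenvalue bounds, Regularity, NP-completeness, Exponential Time Hypothesis

**MSC:** 15A18, 65G40, 68Q17

## 1 Introduction

This paper asks how much time is needed to compute the eigenvalues of a symmetric interval matrix. The problem is known to be NP-hard, but this says nothing about how the cost depends on the accuracy or on the position of the eigenvalue in the spectrum. Nor does it explain why the two extremal eigenvalues have a simple formula while the others have resisted one.

We begin with notation. For symmetric $A^c,A^\Delta\in\mathbb R^{n\times n}$ with $A^\Delta\ge0$, the symmetric interval matrix with center $A^c$ and radius $A^\Delta$ is
$$\mathbf A^S:=\{A=A^T:\ |A-A^c|\le A^\Delta\}.$$
Absolute values and inequalities are entrywise. We call $\mathbf A^S$ *irregular* if it contains a singular matrix, and *regular* otherwise. The symbols $\rho(\cdot)$, $\|\cdot\|$, $\|\cdot\|_F$ and $\preceq$ denote the spectral radius, the spectral norm, the Frobenius norm and the semidefinite order. The all-ones matrix is $E$, and $e_i$ is the $i$th unit vector.

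Eigenvalues are ordered as $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. The $k$th *eigenvalue interval* and the *eigenvalue set* are
$$\boldsymbol\lambda_k=[\underline\lambda_k,\overline\lambda_k]:=\{\lambda_k(A):A\in\mathbf A^S\},\qquad \Lambda:=\boldsymbol\lambda_1\cup\dots\cup\boldsymbol\lambda_n .$$
The two outermost points of $\Lambda$ are given by Hertz's theorem [2].

**Theorem 1.1.** *With $z$ ranging over $\{\pm1\}^n$,*
$$\overline\lambda_1=\max_z\lambda_1\big(A^c+\operatorname{diag}(z)A^\Delta\operatorname{diag}(z)\big),\qquad \underline\lambda_n=\min_z\lambda_n\big(A^c-\operatorname{diag}(z)A^\Delta\operatorname{diag}(z)\big).$$

The following results are the closest to ours.

- Hladík [1] proposed measuring errors relative to $\alpha:=\rho(A^c)+\rho(A^\Delta)$. For $\overline\lambda_1$ and $\underline\lambda_n$, he showed that this *mid+rad error* can be made $1/2$ in polynomial time, while $1/(16n^4)$ is NP-hard.
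- Ben-Tal and Nemirovski [3] gave a semidefinite bound for the same two numbers, which is tight up to inflating the radius by $\pi/2$.
- Hladík, Daney and Tsigaridas [4] found a finite list of candidates for the boundary points of $\Lambda$. Their $3^n$-step algorithm yields an inner approximation. It is certified to be exact where an outer approximation separates neighboring intervals.
- Deciding whether $\lambda\in\Lambda$ is NP-hard [5]. The survey [6] records only hardness and points to the lack of a polynomial witness.
- General real algebraic methods [7] decide whether $\overline\lambda_k\ge0$ in time $n^{O(n^2)}$ times a polynomial. Indeed, this inequality says that some $A\in\mathbf A^S$ equals $VV^T-UU^T$ with $V\in\mathbb R^{n\times n}$ and $U\in\mathbb R^{n\times(n-k)}$.

The reductions in [1, 5] use one binary choice per row, so their instances are solvable in time $2^{O(n)}$. This leaves the whole range between $2^n$ and $n^{O(n^2)}$ undecided.

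Our main result (Theorems 2.2 and 3.1) locates each eigenvalue interval in this range. The table states it for $k\le n/2$ and $n^{-O(1)}\le\varepsilon\le\varepsilon_0$, with polynomial factors omitted. Here $\varepsilon_0$ and $c$ are absolute constants. The last row assumes the Exponential Time Hypothesis (ETH) and the mild regularity of $k(n)$ and $\varepsilon(n)$ specified in Theorem 3.1.

| $\boldsymbol\lambda_k$ with mid+rad error $\varepsilon$ | $\varepsilon\ge k^{-1/2}$ | $\varepsilon\le k^{-1/2}$ |
|---|---|---|
| sufficient time | $2^{O(n\varepsilon^{-2}\log n)}$ | $2^{O(nk\log n)}$ |
| insufficient time | $2^{n\varepsilon^{-2}/\log^c n}$ | $2^{nk/\log^c n}$ |

For the middle eigenvalue, the exponent of the general algebraic method is therefore nearly optimal under ETH.

Our second result (Section 4) is unconditional and shows that the difficulty disappears when the index $k$ is forgotten. The set $\Lambda$ consists exactly of the eigenvalues of the matrices in Theorem 1.1 with $z\in[-1,1]^n$. This gives the missing NP witness, an exact algorithm for $\Lambda$, and a formula for the symmetric radius of nonsingularity of an indefinite matrix.

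**Assumption.** Algorithms are deterministic Turing machines with rational input of bit size $L$. We use ETH in the form given by the sparsification lemma [8]: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

## 2 Eigenvalue intervals: upper bound

We apply the error notion of [1] to both endpoints.

**Definition 2.1.** An algorithm computes $\boldsymbol\lambda_k$ with *mid+rad error* $\varepsilon$ if it returns two rational numbers that differ from $\underline\lambda_k$ and $\overline\lambda_k$, respectively, by at most $\varepsilon\alpha$.

**Theorem 2.2.** *Let $1\le k\le n$, $0<\varepsilon\le1/2$ and $m:=\min\{k,n+1-k,\varepsilon^{-2}\}$. Then $\boldsymbol\lambda_k$ can be computed with mid+rad error $\varepsilon$ in time $(n/\varepsilon)^{O(nm)}\operatorname{poly}(L)$.*

We need the sparsification theorem of Batson, Spielman and Srivastava [9]. It states that if $K=\sum_j w_jw_j^T\in\mathbb R^{n\times n}$ and $0<\delta<1$, then some nonnegative combination $\tilde K$ of $O(n/\delta^2)$ of the summands satisfies $(1-\delta)K\preceq\tilde K\preceq(1+\delta)K$.

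**Lemma 2.3.** *Let $\rho(A^\Delta)\le1$, $0<\delta<1$, and let $X$ be symmetric with $|X|\le A^\Delta$. There is a symmetric $Y$ with $O(n/\delta^2)$ nonzero entries and $\|X-Y\|\le2\delta$.*

*Proof.* The Perron vectors of the irreducible blocks of $A^\Delta$ give $v>0$ with $A^\Delta v\le v$. Put
$$K:=\sum_{i<j}|X_{ij}|\,w_{ij}w_{ij}^T,\qquad w_{ij}:=\sqrt{v_j/v_i}\,e_i+\operatorname{sgn}(X_{ij})\sqrt{v_i/v_j}\,e_j .$$
Then $K-X$ is diagonal and $0\le K_{ii}\le(A^\Delta v)_i/v_i\le1$. Hence $|K|\le I+A^\Delta$ and $\|K\|\le2$. Take $Y:=X-K+\tilde K$. $\square$

*Proof of Theorem 2.2.* The case $\alpha=0$ is trivial. After a rational scaling we have $1/2\le\alpha\le1$, so $\|A\|\le1$ on $\mathbf A^S$. With $\delta:=\varepsilon/14$, absolute error $7\delta$ suffices.

The largest eigenvalue of an affine symmetric matrix function can be minimized over a box, to within $\delta$, in polynomial time by the ellipsoid method [10]. We use this subroutine in two ways.

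*Case $m=\varepsilon^{-2}$.* Enumerate all symmetric $Y$ that have the sparsity of Lemma 2.3 and whose entries are multiples of $\delta/n$ in $[-2,2]$. There are $(n/\varepsilon)^{O(n/\varepsilon^2)}$ of them. For each $Y$, find $A_Y\in\mathbf A^S$ that minimizes $\|A_Y-A^c-Y\|$ to within $\delta$.

Let $A\in\mathbf A^S$. By Lemma 2.3 and rounding, some enumerated $Y$ satisfies $\|A-A^c-Y\|\le3\delta$. For this $Y$ we have $\|A-A_Y\|\le7\delta$. By Weyl's inequality, $\min_Y\lambda_k(A_Y)$ and $\max_Y\lambda_k(A_Y)$ have the required accuracy.

*Case $m=k$.* For $\|A\|\le1$, the Courant–Fischer theorem gives
$$\lambda_k(A)=\max_{U\in\mathbb R^{n\times k},\,\|U\|\le1}\lambda_{\min}\big(U^T(A+I)U\big)-1=\min_{U\in\mathbb R^{n\times(k-1)},\,\|U\|\le1}\lambda_{\max}(A-2UU^T).$$
Restrict $U$ to matrices of norm at most $1$ whose entries are multiples of $\delta/(2n)$. There are $(n/\varepsilon)^{O(nk)}$ of them. Every admissible $U$ is within $\delta$ of one of them, as we see by rounding $(1-\delta/2)U$. The restriction therefore changes either expression by at most $4\delta$.

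For each such $U$, maximize the first objective, or minimize the second, over $A\in\mathbf A^S$. The best values approximate $\overline\lambda_k$ and $\underline\lambda_k$ to within $5\delta$.

The case $m=n+1-k$ reduces to the previous one by passing to $-\mathbf A^S$. $\square$

## 3 Eigenvalue intervals: lower bound

**Theorem 3.1.** *There are absolute constants $\varepsilon_0>0$ and $c$ with the following property. Let $k(n)\in\{1,\dots,n\}$ and a rational $\varepsilon(n)\in(0,\varepsilon_0]$ be computable in time polynomial in $n$. Suppose that*
$$m(n):=\min\{k(n),\,n+1-k(n),\,\varepsilon(n)^{-2}\}$$
*satisfies $m(n+1)=O(m(n))$. Under ETH, no algorithm computes $\boldsymbol\lambda_{k(n)}$ with mid+rad error $\varepsilon(n)$ in time*
$$2^{\,n\,m(n)/\log^c n}\operatorname{poly}(L).$$
*The bound already holds for the single endpoint $\overline\lambda_k$ if $k\le(n+1)/2$, and for $\underline\lambda_k$ otherwise.*

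The plan is to store a truth assignment in an $r\times d$ block of interval entries, with one bit per entry. Two obstacles arise. A fixed block of the matrix acts on all $d$ columns in the same way, so the formula must be rewritten with this structure. Moreover, the columns must be nearly orthogonal, since otherwise the radius would be too large to reach the error $d^{-1/2}$.

We use two known tools.

- **Short PCPs** ([11], building on [12], with the linear-size transformations of [13]). A 3-CNF formula $\varphi$ with $N$ clauses can be mapped in polynomial time to a 3-CNF formula $\psi$ with $M$ clauses, where $N\le M\le N(\log N)^{O(1)}$. Each clause has three distinct variables, and each variable occurs $O(1)$ times. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least $\gamma M$ clauses of $\psi$, for an absolute constant $\gamma>0$.
- **Beneš routing** [14]. For any permutation $\pi$ of the vertices of the hypercube $\{0,1\}^h$, one can find in time $2^{O(h)}$ a path from each vertex $\xi$ to $\pi(\xi)$. The paths have length at most $2h$, and each vertex lies on at most $2h$ of them.

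Routing a formula through a fixed network is a standard device in PCP constructions [15], and related embeddings give almost tight ETH bounds [16]. Constraints that act identically on all coordinates of vector variables appear in [17]. What we add is a version with nearly orthogonal solutions, together with its translation into eigenvalues.

**Definition 3.2.** Let $d=2^b$. Index columns by $\{0,1\}^b$, and call two columns *adjacent* if they differ in exactly one bit. An *array system* consists of a set of cells $T\subseteq\{1,\dots,r\}\times\{0,1\}^b$ and an integer matrix $H$ with $r$ columns.

A *link* is an unordered pair of cells $(i,p),(i,q)\in T$ with $p$ and $q$ adjacent. A *filling* is a matrix $X\in\mathbb R^{r\times d}$ with entries $\pm1$ on $T$ and $0$ elsewhere. The *equations* of the system are the scalar equations in $HX=0$, together with $X_{ip}=X_{iq}$ for every link.

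**Lemma 3.3.** *Let $\varphi$ be a 3-CNF formula with $N$ clauses, $N$ sufficiently large, and let $d=2^b\le\sqrt N$. In polynomial time one can construct an array system and a positive integer $\kappa\le(\log N)^{O(1)}$ such that:*

1. *$r$ is a perfect square, $r\ge d$, $rd\le N(\log N)^{O(1)}$, $b\le\kappa$ and $\|H\|\le\kappa$.*
2. *If $\varphi$ is satisfiable, some filling satisfies all equations and has $|(X^TX)_{pq}|\le\kappa\sqrt r$ for all distinct nonadjacent $p,q$.*
3. *If $\varphi$ is unsatisfiable, every filling violates at least $rd/\kappa$ equations.*

*For $d=1$, the number $\kappa$ is an absolute constant $\kappa_1$.*

*Proof.* Pass from $\varphi$ to $\psi$. All unknowns below take values in $\{\pm1\}$.

*Step 1: homogeneous equations.* Represent each variable $v$ of $\psi$ by two unknowns $s_v,s_v'$, and call $v$ true if $s_vs_v'=1$. A clause then depends on a vector $x$ of six unknowns. It is violated by eight values of $x$, and these form a set closed under negation. For each such value $a$, introduce four new unknowns and the equation
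$$a^Tx=w_1+w_2+w_3+w_4 .$$
This equation can be solved for $w$ if and only if $x\ne\pm a$.

We obtain $O(M)$ equations in $O(M)$ unknowns, and each unknown occurs $O(1)$ times. If $\varphi$ is unsatisfiable, at least $\gamma M$ equations are always violated. For $d=1$ this already proves the lemma: give each unknown its own row, and add empty rows to make $r$ a square.

For $d\ge2$ we also need a *random solution* in the satisfiable case. Fix a satisfying assignment and choose the $s_v$ independently and uniformly. This determines the $s_v'$. In each equation, choose $w=w(x)$ so that $w(-x)=-w(x)$.

Put $J(s_v)=J(s_v'):=\{v\}$, and let $J(w_i)$ be the set of the three variables of the corresponding clause. These sets do not depend on the assignment. Each unknown $y$ is an odd function of $(s_v)_{v\in J(y)}$, so
$$\mathbb E[yy']=0\qquad\text{whenever }J(y)\cap J(y')=\emptyset. \tag{1}$$

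*Step 2: routing.* Place the unknowns and the equations at distinct vertices of $\{0,1\}^h$, where $M\le2^h=O(M)$. Note that $2^h\ge d^2$. The occurrences of unknowns in equations form a bipartite graph of bounded degree, which splits into $O(1)$ matchings. Extend each matching to a permutation and route it.

For an occurrence of $y$, let $\xi_0,\dots,\xi_\ell$ be the path from $y$ to the equation. Create copies $y_j$ at $\xi_{j-1}$ and $y_j'$ at $\xi_j$, and add the equations
$$y=y_1,\quad y_1=y_1',\quad y_1'=y_2,\quad\dots,\quad y_\ell=y_\ell' .$$
In the original equation, replace $y$ by $y_\ell'$. The copies inherit the set $J(y)$ and, in the random solution, the value of $y$.

Each vertex now holds $O(h)$ unknowns, and each $v$ lies in $O(h)$ of the sets $J(y)$. If an equation of Step 1 fails, then so does its new version or an equation on one of its own paths. So in the unsatisfiable case at least $\gamma M$ equations still fail.

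Write a vertex as $(u,p)\in\{0,1\}^{h-b}\times\{0,1\}^b$, and call $u$ its *level* and $p$ its *column*. An equation $y_j=y_j'$ is *horizontal* if its two unknowns lie in different columns. They then have the same level and adjacent columns. Each unknown occurs in at most one horizontal equation.

All other equations are *vertical*. A vertical equation has at most ten unknowns. They lie in one column, and their levels are equal or adjacent.

*Step 3: rows.* A *unit* is either the pair of unknowns of a horizontal equation or a single unknown that occurs in none. Each unit has one level and one set $J$. Two units *conflict* if their sets $J$ intersect, or if they have the same level and contain unknowns in equal or adjacent columns.

Each unit conflicts with $O(h^2)$ others. Color the units greedily with $O(h^2)$ colors so that conflicting units get different colors. Take all pairs (level, color) as rows, and put each unknown in the cell given by its level, its color and its column.

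No two unknowns share a cell. Furthermore:

$(*)$ Two occupied cells of one row either lie in adjacent columns and form a unit, or lie in nonadjacent columns and have disjoint sets $J$.

Let $T$ be the set of occupied cells. By $(*)$, its links are exactly the horizontal equations.

*Step 4: one matrix $H$ for all columns.* A vertical equation in column $p$ reads $\sum_i g_iX_{ip}=0$, where $g$ has entries $0,\pm1$. Call $g$ its *pattern*. A pattern that involves row $i$ has at most ten nonzero entries, all among the $O(h^3)$ rows of equal or adjacent level. Hence each row is involved in only $h^{O(1)}$ distinct patterns.

For each occurring pattern $g$ and each $i$ with $g_i\ne0$, add a *shadow row* $(g,i)$. Put its cell in column $p$ into $T$ exactly when $(i,p)$ is occupied and column $p$ has no equation with pattern $g$. Give $H$ one row for each pattern, defined by
$$(HX)_{gp}=\sum_{i:\,g_i\ne0}g_i\big(X_{ip}-X_{(g,i),p}\big).$$
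If column $p$ has an equation with pattern $g$, then $(HX)_{gp}=0$ is that equation. Otherwise $(HX)_{gp}=0$ is satisfied by copying $X_{ip}$ into the shadow cells.

Add empty rows to make $r$ a square. We have $r\ge2^{h-b}\ge d$ and $rd\le Mh^{O(1)}$. Every row and column of $H$ has $h^{O(1)}$ nonzero entries, all equal to $\pm1$, so $\|H\|\le h^{O(1)}$. Also, every equation of Step 2 is an equation of the array system. Thus statements 1 and 3 hold when $\kappa$ is a sufficiently large fixed power of $h$.

*Step 5: near orthogonality.* Suppose that $\varphi$ is satisfiable. Fill the array with the random solution, and copy the values into the shadow cells. All equations hold, because a link in a shadow row is a copy of a link in an original row.

Let $p,q$ be distinct and nonadjacent. By (1) and $(*)$, the sum $(X^TX)_{pq}=\sum_iX_{ip}X_{iq}$ has mean zero. It depends on at most $6r$ of the independent signs $s_v$. Flipping one sign changes it by at most $\beta=h^{O(1)}$. McDiarmid's inequality [18] gives
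$$\Pr\big[|(X^TX)_{pq}|>\kappa\sqrt r\,\big]\le2\exp\big(-\kappa^2/(3\beta^2)\big).$$
For $\kappa\ge3\beta h$, the right-hand side is less than $2^{-h}\le d^{-2}$. A union bound over the pairs $p,q$ proves statement 2. $\square$

The construction itself is deterministic. Randomness serves only to show that a good filling exists.

We now turn the array system into an interval matrix. Put $P:=I+H^TH/\kappa^2$, and let $\tau_{pq}$ be the number of rows $i$ with $(i,p),(i,q)\in T$. Let $\mathbf B^S$ consist of all symmetric matrices
$$B=\begin{pmatrix}-P&X/\sqrt r\\ X^T/\sqrt r&-Z/r\end{pmatrix}$$
such that

- $X_{ip}\in[-1,1]$ for $(i,p)\in T$, and $X_{ip}=0$ otherwise;
- $Z_{pq}=\tau_{pq}$ if $p,q$ are equal or adjacent, and $Z_{pq}\in[-\kappa\sqrt r,\kappa\sqrt r]$ otherwise.

This is a rational symmetric interval matrix of order $r+d$.

**Lemma 3.4.** *Put $\eta:=1/(50\kappa^3)$. Then $\rho(B^c)+\rho(B^\Delta)\le4\kappa\sqrt d$. If $\varphi$ is satisfiable, then $\overline\lambda_d(\mathbf B^S)\ge0$. Otherwise $\overline\lambda_d(\mathbf B^S)\le-\eta$.*

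*Proof.* The center is block diagonal, and $\rho(B^c)\le\max\{2,1+b\}\le2\kappa$. Since $d\le r$, we also have $\rho(B^\Delta)\le\sqrt d+\kappa d/\sqrt r\le2\kappa\sqrt d$.

Suppose that $\varphi$ is satisfiable, and take the filling $X$ from Lemma 3.3. Then $Z:=X^TX$ is admissible and $PX=X$. So $B$ annihilates all vectors $(Xv/\sqrt r,\ v)$ with $v\in\mathbb R^d$. Hence $\lambda_d(B)\ge0$.

Conversely, suppose that $\lambda_d(B)>-\eta$ for some $B\in\mathbf B^S$. Then $B+\eta I$ has $d$ positive eigenvalues, and its leading $r\times r$ block is negative definite. The Schur complement of that block is therefore positive definite:
$$X^T(P-\eta I)^{-1}X-Z+\eta rI\succ0 .$$
For $s\in[0,1]$ we have $(1+s-\eta)^{-1}\le1-s/2+2\eta$. Applying this to the eigenvalues of $H^TH/\kappa^2$ gives
$$Z-X^TX+\frac1{2\kappa^2}X^TH^THX\ \preceq\ \eta rI+2\eta X^TX. \tag{2}$$

Let $W$ be the $d\times d$ matrix with $1$ on the diagonal, $1/(2\kappa)$ at adjacent pairs, and $0$ elsewhere. Since $b\le\kappa$, we have $\frac12I\preceq W\preceq\frac32I$. Moreover, $W$ vanishes at all uncertain entries of $Z$. Taking the trace inner product of (2) with $W$, and using $\|X\|_F^2\le rd$, we get
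$$S_1+\frac{S_2}{\kappa}+\frac{\|HX\|_F^2}{4\kappa^2}\le4\eta rd, \tag{3}$$
where
$$S_1:=\sum_{(i,p)\in T}(1-X_{ip}^2),\qquad S_2:=\sum_{\text{links}}(1-X_{ip}X_{iq}).$$
All summands are nonnegative.

Round the entries of $X$ on $T$ to the nearest sign. This gives a filling $\tilde X$ with $\|X-\tilde X\|_F^2\le S_1$. Each link violated by $\tilde X$ contributes at least $1$ to $S_2$. By (3), there are at most $4\kappa\eta rd$ such links.

The matrix $H\tilde X$ is integral, so its number of nonzero entries is at most
$$\|H\tilde X\|_F^2\le2\|HX\|_F^2+2\kappa^2S_1\le40\kappa^2\eta rd .$$
In total, $\tilde X$ violates at most $44\kappa^2\eta rd<rd/\kappa$ equations. By Lemma 3.3, $\varphi$ is satisfiable. $\square$

*Proof of Theorem 3.1.* We first pad the construction. Suppose that $d\le k$ and $k+r\le n$. Let $\mathbf A^S$ be the direct sum of $\mathbf B^S$ and a fixed diagonal matrix with $k-d$ entries $1$ and $n-k-r$ entries $-1$. It has order $n$, and still $\alpha\le4\kappa\sqrt d$.

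If $\varphi$ is satisfiable, then $\overline\lambda_k\ge0$. Otherwise $\overline\lambda_k\le-\eta$. Comparing an approximation of $\overline\lambda_k$ with $-\eta/2$ thus decides $\varphi$ whenever the mid+rad error satisfies
$$\varepsilon\le\frac1{500\kappa^4\sqrt d}. \tag{4}$$

Put $\varepsilon_0:=1/(500\kappa_1^4)$. Fix an integer $c_1\ge1$ such that $D:=\lceil\log N\rceil^{c_1}$ satisfies $rd\le DN$ and $500\kappa^4\le D$ for all large $N$ and all admissible $d$. Put $c:=3c_1+1$.

Given $\varphi$, let $n$ be the least integer with $n\,m(n)\ge4D^3N$. Write $k,\varepsilon,m$ for the values at this $n$. Since $1\le m\le n$, we have $\sqrt N\le n\le4D^3N$. Minimality and the growth condition give $nm=O(D^3N)$.

Because $\underline\lambda_k(-\mathbf A^S)=-\overline\lambda_{n+1-k}(\mathbf A^S)$, we may assume that $k\le(n+1)/2$. It then suffices to choose a power of two $d\le\min\{k,\sqrt N\}$ for which $r<n/2$ and (4) hold.

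- If $m<D^2$, take $d=1$. Then $r\le DN<n/4$, and (4) is the assumption $\varepsilon\le\varepsilon_0$.
- If $m\ge D^2$, take $d$ with $m/(2D^2)<d\le m/D^2$. Then $d\le k$. Also $d^2\le nm/D^4=O(N/D)$, so $d\le\sqrt N$ for large $N$. Next, $r\le DN/d<2D^3N/m\le n/2$. Finally, $\varepsilon\le m^{-1/2}\le1/(D\sqrt d)$, which implies (4).

The instance is constructed in time polynomial in $N$. An algorithm as in the statement would therefore decide $\varphi$ in time $2^{O(N/\log N)}$, contrary to ETH. $\square$

The same instances show that, under ETH, deciding whether $\overline\lambda_{\lceil n/2\rceil}\ge0$ cannot be done in time $2^{n^2/\log^{c+1}n}\operatorname{poly}(L)$.

## 4 The whole eigenvalue set

A single eigenvalue interval can encode nearly $n^2$ binary choices. We now show that the union of all the intervals is described by $n$ parameters and one sign.

**Theorem 4.1.** *A number $\lambda$ belongs to $\Lambda$ if and only if there are $t\in[-1,1]$, $z\in[-1,1]^n$ and $x\ne0$ with*
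$$\operatorname{diag}(z)x=|x|,\qquad (A^c-\lambda I)x=t\operatorname{diag}(z)A^\Delta|x| . \tag{5}$$
*Consequently, $\Lambda$ is the set of all eigenvalues of the matrices*
$$A^c\pm\operatorname{diag}(z)A^\Delta\operatorname{diag}(z),\qquad z\in[-1,1]^n .$$

The next lemma is essentially the boundary point theorem of [4]. We give a short proof that needs no differentiability of eigenvalues. To reach the interior points of $\Lambda$ we then shrink the radius, in analogy with Rohn's normal form for irregular interval matrices without symmetry [19].

**Lemma 4.2.** *Let $\mathbf A^S$ be regular, and let $\lambda$ be a point of $\Lambda$ of least absolute value. There are a unit vector $x$ and $z\in[-1,1]^n$ with $\operatorname{diag}(z)x=|x|$ and*
$$A^cx-\operatorname{sgn}(\lambda)\operatorname{diag}(z)A^\Delta|x|=\lambda x .$$

*Proof.* Passing to $-\mathbf A^S$ if necessary, assume that $\lambda>0$. Take $A\in\mathbf A^S$ and a unit vector $x$ with $Ax=\lambda x$. Every $B\in\mathbf A^S$ satisfies
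$$x^TB^{-1}x\le\|B^{-1}\|\le1/\lambda=x^TA^{-1}x .$$
Differentiating at $A$ along the segment towards $B$ gives $-\lambda^{-2}x^T(B-A)x\le0$. Thus $A$ minimizes $x^TBx$ over $\mathbf A^S$. This forces $A_{ij}=A^c_{ij}-\operatorname{sgn}(x_ix_j)A^\Delta_{ij}$ whenever $x_ix_j\ne0$.

Hence $((A^c-A)x)_i=z_i(A^\Delta|x|)_i$ holds with $z_i=\operatorname{sgn}(x_i)$ if $x_i\ne0$. If $x_i=0$, it holds with some $z_i\in[-1,1]$, because $|(A^c-A)x|\le A^\Delta|x|$. $\square$

*Proof of Theorem 4.1.* If (5) holds, then $\lambda$ is an eigenvalue of $A^c-t\operatorname{diag}(z)A^\Delta\operatorname{diag}(z)\in\mathbf A^S$. The factor $\sqrt{|t|}$ can be absorbed into $z$. So it remains to derive (5) from $\lambda\in\Lambda$.

After a shift, we may assume that $\lambda=0$. If $A^c$ is singular, take $t=0$. Otherwise let $\mathbf A_t^S$ have center $A^c$ and radius $tA^\Delta$. By compactness, there is a least $t^*\in(0,1]$ such that $\mathbf A^S_{t^*}$ contains a singular matrix $A^*$.

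For $0\le t<t^*$, the interval matrix $\mathbf A_t^S$ is regular. It contains $A^c+(t/t^*)(A^*-A^c)$, which tends to $A^*$ as $t\uparrow t^*$. Hence its eigenvalue $\lambda_t$ of least absolute value tends to $0$.

Apply Lemma 4.2 to $\mathbf A_t^S$. Choose a sequence $t\uparrow t^*$ along which $\operatorname{sgn}(\lambda_t)$ is constant and the vectors $x$ and $z$ converge. The limits satisfy (5) with $t=\pm t^*$. $\square$

**Theorem 4.3.** *Deciding whether a rational number $\lambda$ belongs to $\Lambda$ is NP-complete. Deciding regularity of $\mathbf A^S$ is co-NP-complete.*

*Proof.* Hardness is known [5, 6]. Put $C:=A^c-\lambda I$. For nonzero $s\in\{0,\pm1\}^n$, put $R_s:=A^\Delta\operatorname{diag}(s)$. Let $Q_s(t)$ be the polytope of all $x$ with $s^Tx=1$ and
$$\begin{aligned}s_ix_i&\ge0,&\quad (Cx)_i&=t\,s_i(R_sx)_i&&\text{if }s_i\ne0,\\ x_i&=0,&\quad |(Cx)_i|&\le|t|\,(R_sx)_i&&\text{if }s_i=0.\end{aligned}$$
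By Theorem 4.1, $\lambda\in\Lambda$ if and only if $Q_s(t)\ne\emptyset$ for some $s$ and some $t\in[-1,1]$.

The witness consists of $s$, the sign of $t$, and $n$ constraints that determine a vertex of $Q_s(t)$. Once the sign is fixed, all coefficients are affine in $t$. Cramer's rule expresses the vertex as a rational function $x(t)$ with a common denominator $q(t)$.

The verifier checks whether some $t\in[-1,1]$ of the given sign satisfies $q(t)\ne0$ and $x(t)\in Q_s(t)$. These are sign conditions on $O(n)$ univariate polynomials of degree $O(n)$ and polynomial bit size. They can be decided in polynomial time [20]. $\square$

**Theorem 4.4.** *The set $\Lambda$ can be computed exactly in time $3^n\operatorname{poly}(L)$. Each endpoint is returned as an isolated root of an integer polynomial of degree at most $n$.*

*Proof.* Scale $A^c$ and $A^\Delta$ to be integral. The set $\Lambda$ arises from $[\underline\lambda_n,\overline\lambda_1]$ by deleting the possibly empty gaps
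$$G_k:=\{\mu:\overline\lambda_{k+1}<\mu<\underline\lambda_k\},\qquad k=1,\dots,n-1 .$$
The outer endpoints are given by Theorem 1.1, so it remains to find each $G_k$.

*Candidates.* For nonzero $s\in\{0,\pm1\}^n$, consider the principal submatrices of $A^c\pm\operatorname{diag}(s)A^\Delta\operatorname{diag}(s)$ on the support of $s$. Let $\mathcal E$ be the set of all their eigenvalues.

An endpoint of a nonempty gap is the point of $\Lambda$ nearest to some $\mu\notin\Lambda$. Lemma 4.2, applied to $\mathbf A^S-\mu I$, shows that it lies in $\mathcal E$. By root separation bounds [20], distinct elements of $\mathcal E$ differ by more than a computable power of two $\theta=2^{-\operatorname{poly}(L)}$.

*Testing a point.* Let $\mu$ be a nonintegral rational number of polynomial bit size, and form the polytopes $Q_s(t)$ with $C=A^c-\mu I$. A rational eigenvalue of an integer matrix is an integer, so every principal submatrix of $C$ is nonsingular.

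If $Q_s(t)\ne\emptyset$, then the principal minor of $C-t\operatorname{diag}(s)A^\Delta\operatorname{diag}(s)$ on the support of $s$ vanishes. This polynomial in $t$ is nonzero at $t=0$, so it has at most $n$ roots. For each root $t\in[-1,1]$, we look for a point of $Q_s(t)$ by linear programming over $\mathbb Q(t)$. This takes time polynomial in the bit size and in the degree of the field [21].

In time $3^n\operatorname{poly}(L)$ we thus reach one of two outcomes. Either we find $A\in\mathbf A^S$ with eigenvalue $\mu$ and entries in some $\mathbb Q(t)$, or we learn that $\mu\notin\Lambda$. In the second case put $A:=A^c$.

The inertia of $A-\mu I$ can be read from the signs of the coefficients of its characteristic polynomial. It tells us where $G_k$ lies.

- If $\lambda_k(A)\le\mu$, all points of $G_k$ are below $\mu$.
- If $\lambda_{k+1}(A)\ge\mu$, all points of $G_k$ are above $\mu$.
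- Otherwise $\mu$ is not an eigenvalue of $A$, so $\mu\notin\Lambda$. Since $\mathbf A^S$ is connected, $\mu\in G_k$.

*Search.* Apply binary search to the grid $\frac13+\frac\theta4\mathbb Z$ within an interval containing $\Lambda$. The grid contains no integers, and every nonempty gap contains a grid point. After $\operatorname{poly}(L)$ tests, we either know that $G_k=\emptyset$ or know its first and last grid points. These locate the two endpoints to within $\theta/4$, which identifies them in $\mathcal E$. $\square$

In particular, the superexponential cost in Theorem 3.1 can arise only for endpoints that are covered by a neighboring eigenvalue interval.

Finally, consider the symmetric radius of nonsingularity used in [1],
$$d(A):=\inf\{\varepsilon>0:\ [A-\varepsilon E,A+\varepsilon E]^S\text{ is irregular}\}.$$
For positive definite $A$, it is known to equal the Poljak–Rohn radius $1/\|A^{-1}\|_{\infty,1}$ for unstructured perturbations [5, 22]. Theorem 4.1 gives it for every inertia.

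**Corollary 4.5.** *Every nonsingular symmetric matrix $A$ satisfies*
$$d(A)=\frac1{\max_{z\in[-1,1]^n}|z^TA^{-1}z|}.$$

*Proof.* By Theorem 4.1, irregularity means that $\det(A\pm\varepsilon zz^T)=(1\pm\varepsilon z^TA^{-1}z)\det A$ vanishes for some sign and some $z\in[-1,1]^n$. Since $z$ can be scaled down, this happens exactly when $\varepsilon\max_z|z^TA^{-1}z|\ge1$. $\square$

The two radii can differ. For $A=\operatorname{diag}(1,-1)$ we get $d(A)=1$, whereas the Poljak–Rohn radius is $1/2$.

## 5 Conclusion

The mid+rad error governs the running time of the symmetric interval eigenvalue problem. Under ETH and the conditions of Theorem 3.1, and for $\varepsilon\ge n^{-O(1)}$, the optimal exponent for computing $\boldsymbol\lambda_k$ is $n\min\{k,n+1-k,\varepsilon^{-2}\}$ up to logarithmic factors. The union of the eigenvalue intervals has a formula of Hertz's type, short certificates, and an exact single-exponential algorithm.

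We have not closed the logarithmic gap in the exponent, nor optimized $\varepsilon_0$. Our lower bound concerns one endpoint of each interval, and the other endpoint can be easier: $\underline\lambda_1$, for instance, is the value of a convex program. We also do not know whether the factor $3^n$ in Theorem 4.4 can be reduced to $2^n$.
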